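# Uniform consistency of Gaussian regression under adaptive exploration: the critical regularization exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of agents reconstructs a function from noisy measurements, drawing each new location from a density that may depend on all past data. Carron, Todescato, Carli, Schenato and Pillonetto proved uniform consistency of the kernel estimator when the regularization parameter decays as $t^{-\alpha}$ with $\alpha<1/2$. This excludes the Gaussian posterior mean, for which $\alpha=1$. We determine the critical exponent. If the kernel has smoothness $s>0$ and the densities are bounded below and have Hölder smoothness $\tau\ge0$, then in dimension $d$ it equals
$$\alpha^*=\frac{2s+d}{\max\{2d-2\tau,\ d\}}.$$
Below $\alpha^*$ the estimator converges uniformly with probability one, with no mixing or source condition. Above $\alpha^*$ it can fail. For $\tau\ge d/2$, which in the plane means Lipschitz densities, arbitrary adaptation costs only a logarithmic factor.

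## I. Introduction

Mobile sensors that monitor a region must often learn the quantity of interest while deciding where to go. In coverage control [2], for example, the agents seek a centroidal Voronoi partition weighted by a sensory function $\mu$ that is seldom known in advance. Gaussian regression is a common way to estimate it [1], [3], [4]. The estimate then steers the agents, so future locations depend on past measurement errors.

Carron et al. [1] studied this feedback by extending the learning estimates of Smale and Zhou [5]. Their main result concerns a function in a reproducing kernel Hilbert space (RKHS) and a regularization parameter $\gamma\propto t^{-\alpha}$. Under a covariance decay assumption and a source condition, it gives uniform convergence in probability for $0<\alpha<1/2$. Giaretta, Bisiacco and Pillonetto [6] obtain the same range, with a rate, for noise independent of the locations. The coverage algorithm itself uses $\alpha=1$.

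The strongest general tool for adaptive locations is the self-normalized inequality of the bandit literature [7]–[9]. Compared with bounds for locations independent of the noise [10], it loses the square root of the information gain, which is a power of $t$ for Matérn kernels [11]. Vakili, Scarlett and Javidi [12] asked whether this loss is necessary. For unrestricted designs and in the worst case over kernels it is, as shown by Lattimore [13] in continuous time and by Hu and Simchi-Levi [14] in discrete time. Known remedies include fitting separate models on small cells [15] and sampling in non-adaptive batches [16].

Here the estimator is unchanged and adaptation may occur at every step. We show that the loss is governed by the spatial regularity of the sampling densities, and we find its exact exponent. The table illustrates the result for a Matérn kernel of non-integer smoothness $s$ in the plane, with Lipschitz densities bounded below.

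| Analysis | Range of consistency | Uniform error at $\alpha=1$, up to logarithms |
|---|---|---|
| [1], [6], under their assumptions | $\alpha<1/2$ | not covered |
| Self-normalized bounds [7]–[9] | $\alpha<(1+s)/2$ | $t^{-(s-1)/(2s+2)}$, useful only if $s>1$ |
| This paper | $\alpha<1+s$ | $t^{-s/(2s+2)}$ |

The proof uses several known ideas. The locations are embedded in a Poisson process by the soft local times of Popov and Teixeira [17]; a related coupling is used for smoothed adversaries in [18]. The adaptive choices are then masked by fictitious points, through a PAC-Bayesian change of measure [19] in the spirit of adaptive data analysis [20]. Finally, these points are removed by extrapolation, using a complex conjugation argument of Combes–Thomas type [21]. The benefit of smooth randomized policies for asymptotic inference in fixed dimension appears in [22].

Section II collects notation and two cited results. Sections III and IV describe the data and the estimator. Section V contains the convergence result and its converse, and Section VI concludes. The finite-sample bound behind the main result is proved in the Appendix.

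## II. Mathematical preliminaries

Let $\mathcal X\subset\mathbb R^d$ be compact and convex, scaled to have volume one. For $s>0$, the space $C^s$ consists of the functions whose derivatives of order less than $s$ are bounded, those of order $\lceil s\rceil-1$ being Hölder with exponent $s-\lceil s\rceil+1$. In particular, $C^1$ denotes the Lipschitz functions. We write $C^0$ for the bounded Borel functions.

Let $K$ be a continuous positive semidefinite kernel on $\mathcal X$, with RKHS $\mathcal H$, and put $K_x=K(x,\cdot)$. Unmarked norms and inner products refer to $\mathcal H$ and its operators. For a bounded Borel function $w\ge0$, define
$$L_w=\int_{\mathcal X}K_x\otimes K_x\,w(x)\,dx,\qquad L=L_1,\qquad N[w]=\sum_aK_a\otimes K_a,$$
where the sum runs over a Poisson process on $\mathcal X$ with intensity $w$. Thus $\mathbb EN[w]=L_w$. For $\gamma>0$, let
$$\tilde K_x=(L+\gamma)^{-1/2}K_x,\qquad D=\max\Big\{1,\ \sup_x\|\tilde K_x\|^2\Big\}.$$
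The letters $c,C$ denote positive constants that may change from line to line. A Poisson process on $\mathcal X\times\mathbb R_+$ with Lebesgue intensity is called *standard*.

**Proposition 1** ([17, Proposition 4.1]). *Let $\eta$ be a standard Poisson process and $p$ a probability density on $\mathcal X$. Let $\xi$ be the smallest number for which the graph of $\xi p$ contains a point of $\eta$. This point is almost surely unique. Its abscissa $x$ has density $p$, and $\xi$ is a standard exponential variable independent of $x$. The other points, each shifted from $(a,y)$ to $(a,y-\xi p(a))$, form a standard Poisson process independent of $(x,\xi)$.*

**Proposition 2** ([23, Theorem 3.1 and Section 3.2]). *Let $X_1,\dots,X_n$ be independent, centered, self-adjoint Hilbert–Schmidt operators on a separable Hilbert space, with $\|X_j\|\le U$. Put $\Sigma=\sum_j\mathbb EX_j^2$. If $y>0$ and $y^2\ge\|\Sigma\|+Uy/3$, then*
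$$\Pr\Big[\Big\|\sum_jX_j\Big\|>y\Big]\le14\,\frac{\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big(-\frac{y^2/2}{\|\Sigma\|+Uy/3}\Big).$$

## III. Problem formulation

Fix $\mu\in\mathcal H$. The measurements of all agents are listed in one sequence,
$$y_i=\mu(x_i)+\nu_i,\qquad i=1,2,\dots$$
The *past* at step $i$ consists of the earlier pairs $(x_j,y_j)$ and an auxiliary random element $\omega$. Given the past, $x_i$ has a density $p_i$ in a family $\mathcal P$. The choice of $p_i$ is an arbitrary measurable function of the past, called a *sampling rule*. For some $\sigma>0$, the noise satisfies
$$\mathbb E[e^{\lambda\nu_i}\mid\text{past},x_i]\le e^{\lambda^2\sigma^2/2}\qquad\text{for all }\lambda\in\mathbb R.\tag{1}$$

**Assumption 3 (smoothness of the kernel).** There are $s>0$ and $\mathcal A_1<\infty$ such that $\|f\|_{C^s}\le\mathcal A_1\|f\|$ for all $f\in\mathcal H$.

A Matérn kernel of non-integer smoothness $s$ satisfies this assumption; for integer smoothness any smaller $s$ will do. The Gaussian kernel satisfies it for every $s$. Stationarity and bounded eigenfunctions are not required.

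**Assumption 4 (smoothness of the densities).** There are $\epsilon>0$, $\tau\ge0$ and $\mathcal A_2<\infty$ such that $p\ge\epsilon$ and $\|p\|_{C^\tau}\le\mathcal A_2$ for all $p\in\mathcal P$.

The lower bound is the exploration requirement imposed on the agents in [1, Section IV]. Smoothness concerns only the space variable: the dependence of $p_i$ on the data may be discontinuous and have unbounded memory.

## IV. The algorithm

### A. Function estimate and posterior variance

The estimator is
$$\hat\mu_t=\arg\min_{f\in\mathcal H}\ \frac1t\sum_{i=1}^t(y_i-f(x_i))^2+\gamma\|f\|^2.$$
Put
$$\rho=t\gamma,\qquad A=\rho I+\sum_{i=1}^tK_{x_i}\otimes K_{x_i},\qquad S=\sum_{i=1}^t\nu_iK_{x_i}.$$
The normal equations give
$$\hat\mu_t-\mu=A^{-1}S-\rho A^{-1}\mu.\tag{2}$$
For $\gamma=\sigma^2/t$, the estimator is the Gaussian posterior mean, and the posterior variance is $V_t(x)=\sigma^2\langle K_x,A^{-1}K_x\rangle$. The difficulty in (2) is that $A$ depends on the noise in $S$.

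### B. Agents dynamics

**Example 5.** Draw the next position of an agent from a mixture of two Gaussian densities with fixed widths, each truncated to $\mathcal X$. Center one at the estimated centroid of the agent's Voronoi region and the other at a maximizer of the posterior variance. The mixture weight may be any function of the data. As long as the centers lie in $\mathcal X$, Assumption 4 holds for every $\tau$. ∎

The particular polar-coordinate step simulated in [1] has an unbounded density, and an atom caused by rejected moves. It does not satisfy Assumption 4.

## V. Convergence properties

### A. A finite-sample bound

Given bounded Borel functions $\psi_1,\dots,\psi_q$, write $\Psi_\theta=\sum_j\theta_j\psi_j$ for $\theta\in\mathbb R^q$, and let $|\theta|$ be the Euclidean norm. We call $\mathcal P$ *$(R,\delta)$-regular* if such functions can be chosen so that

- $\mathbb E\|\Psi_\zeta\|_\infty\le1$ for a standard Gaussian vector $\zeta\in\mathbb R^q$;
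- every $p\in\mathcal P$ satisfies $\|p-\Psi_\theta\|_\infty\le\delta$ for some $\theta$ with $|\theta|\le R$.

For instance, every finite family of bounded densities is $(R,0)$-regular for some $R$.

**Proposition 6.** *Let $K$ be any continuous kernel. Suppose that $\mathcal P$ is $(R,\delta)$-regular and that its members are bounded below by $\epsilon>0$. There is a constant $C$, depending only on $\epsilon$, with the following property. Let $t\ge3$, $\gamma>0$ and $u\ge\log t$ satisfy $t\ge CDu$. For every sampling rule and every fixed $v\in\mathcal H$, with probability at least $1-6e^{-u}$, one has $A\succeq\frac{\epsilon t}{16}(L+\gamma)$ and*
$$|\langle v,\hat\mu_t-\mu\rangle|\le C\|(L+\gamma)^{-1/2}v\|\Big[\sqrt\gamma\,\|\mu\|+\frac{\sigma}{\sqrt t}\Big(\sqrt u\log t+R\log^2t+\delta\sqrt{Du}\Big)\Big].\tag{3}$$

The proof is in the Appendix. The factor $\sqrt D$ in (3) plays the role of the square root of the information gain. It is now multiplied by the approximation error $\delta$.

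### B. Uniform consistency

Set
$$\bar\tau=\min\{\tau,d/2\},\qquad\alpha^*=\frac{2s+d}{2(d-\bar\tau)}.$$
Note that $1/2<\alpha^*\le1+2s/d$.

**Proposition 7 (main result).** *Let Assumptions 3 and 4 hold, and let $\gamma=\gamma_0t^{-\alpha}$ with $\gamma_0>0$ and $0<\alpha<\alpha^*$. For every $\mu\in\mathcal H$, every sampling rule and every $t\ge t_0$, with probability at least $1-t^{-2}$,*
$$\sup_{x\in\mathcal X}|\hat\mu_t(x)-\mu(x)|\le C\Big(t^{-\frac{\alpha s}{2s+d}}+t^{-\frac12\left(1-\frac{\alpha}{\alpha^*}\right)}\log^4t\Big).\tag{4}$$
*The constants $C,t_0$ depend only on $\mathcal X,s,\tau,\epsilon,\mathcal A_1,\mathcal A_2,\sigma,\alpha,\gamma_0$ and $\|\mu\|$. In particular, $\hat\mu_t\to\mu$ uniformly with probability one.*

*Proof.* Put $h=\gamma^{1/(2s+d)}$, and take $t$ large enough that $h\le1$. We bound $D$, then $R$ and $\delta$, and apply (3).

Fix $x\in\mathcal X$ and $f\in\mathcal H$. On the set $\mathcal X_h=x+h(\mathcal X-x)\subset\mathcal X$, the function $f$ differs by at most $Ch^s\|f\|$ from its Taylor polynomial $T$ of degree $\lceil s\rceil-1$ at $x$. Equivalence of norms on polynomials and scaling give $|T(x)|\le Ch^{-d/2}\|T\|_{L^2(\mathcal X_h)}$. Hence
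$$f(x)^2\le Ch^{-d}\big(\|f\|_{L^2(\mathcal X)}^2+h^{2s+d}\|f\|^2\big)=Ch^{-d}\langle f,(L+\gamma)f\rangle.$$
It follows that
$$D\le Ch^{-d}.\tag{5}$$

Next we show that $\mathcal P$ is $(R,\delta)$-regular with
$$R\le Ch^{\bar\tau-d/2}\log^2t,\qquad\delta\le Ch^{\bar\tau}.\tag{6}$$
If $\tau=0$, take $R=0$ and $\delta=\mathcal A_2$. Otherwise let $J=\lceil\log_2(1/h)\rceil$. For $0\le j\le J$, at most $C2^{jd}$ half-open dyadic cubes $Q$ of side $2^{-j}$ meet $\mathcal X$. Choose $a_Q\in Q\cap\mathcal X$ in each. Let $T_jp$ agree on each such cube with the Taylor polynomial of $p$ of degree $\lceil\tau\rceil-1$ at $a_Q$, and put $T_{-1}p=0$.

By Taylor's formula for $p$ and its derivatives, $\|p-T_Jp\|_\infty\le C2^{-J\tau}$, and $T_jp-T_{j-1}p$ is a combination, with coefficients bounded by $C2^{-j\tau}$, of the functions
$$\mathbf 1_Q(x)\,\big(2^j(x-a_Q)\big)^\iota,\qquad\iota\text{ a multi-index of order less than }\tau.$$
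These functions are bounded by one. A standard Gaussian combination of those at level $j$ has expected supremum at most $C\sqrt{j+1}$, since the cubes are disjoint. We may therefore take as the $\psi$'s all these functions multiplied by $c(J+1)^{-3/2}$. Then $T_Jp=\Psi_\theta$ with
$$|\theta|^2\le C(J+1)^3\sum_{j=0}^J2^{j(d-2\tau)}\le C(J+1)^4\,2^{J(d-2\bar\tau)},$$
which proves (6).

Take $u=C'\log t$ with $C'$ a large constant. Since $\alpha<1+2s/d$, (5) shows that $t\ge CDu$ for large $t$. For $v=K_x$, the right side of (3) is at most
$$C\big(h^s+h^{\bar\tau-d}\,t^{-1/2}\log^4t\big),$$
which has the order stated in (4).

It remains to make the bound uniform in $x$. Outside an event of probability $2te^{-t^2/(2\sigma^2)}$, we have $\max_{i\le t}|\nu_i|\le t$, and then (2) gives $\|\hat\mu_t-\mu\|\le Ct^{1+\alpha}$. By Assumption 3, the supremum in (4) is then within $1/t$ of the maximum over a fixed grid with polynomially many points. A union bound proves (4) once $C'$ is large enough. Almost sure convergence follows from the Borel–Cantelli lemma. ∎

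For the posterior mean, $\alpha=1$, the condition $\alpha<\alpha^*$ reads
$$s+\tau>d/2.$$
If $\tau\ge d/2$, the error is almost surely $O(t^{-s/(2s+d)}\log^4t)$. This is the exponent of the optimal uniform rate for $C^s$ functions with independent inputs [24]. Proposition 6 and (5) also give $\max_xV_t(x)=O(t^{-2s/(2s+d)})$ almost surely.

The rate (4) carries over to coverage. Suppose that $\min\mu>0$, and let $c_W$ and $\hat c_W$ be the centroids of a region $W$ of positive volume under $\mu$ and $\hat\mu_t$. Then
$$\hat c_W-c_W=\frac{\int_W(x-c_W)(\hat\mu_t-\mu)\,dx}{\int_W\hat\mu_t\,dx}.$$
So (4) bounds, up to a constant, the centroid errors of all Voronoi regions at once.

### C. Sharpness of the exponent

The second term in (4) is optimal up to its logarithmic factor, even for densities arbitrarily close to uniform.

**Proposition 8.** *Fix $s>0$, $\tau\ge0$, $\epsilon_0\in(0,1/2]$ and $\gamma=\gamma_0t^{-\alpha}$ with $\alpha>0$. Let $\mu=0$ and let the noise be independent standard Gaussian. There are constants $c,\mathcal A_1>0$ such that the following statements hold with kernels satisfying Assumption 3 and sampling rules satisfying $\|p_i-1\|_{C^\tau}\le\epsilon_0$.*

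*(a) For every large even $t$, there are a kernel and a rule such that*
$$\Pr\Big[\|\hat\mu_t-\mu\|_\infty\ge c\min\big\{1,\ t^{-\frac12(1-\alpha/\alpha^*)}\big\}\Big]\ge c.$$

*(b) If $\alpha>\alpha^*$, there are a single kernel and a single rule for which $\|\hat\mu_t-\mu\|_\infty$ does not tend to zero in probability.*

Thus consistency holds uniformly over this class of kernels and rules exactly when $\alpha<\alpha^*$. As in [13], [14], the construction makes many small adaptive biases accumulate in one coefficient. Here this must be achieved by a small, smooth change of density.

*Proof.* *The kernel.* Let $t$ be even, and put
$$h=t^{-\min\{\alpha/(2s+d),\,1/d\}},\qquad r=th^d\ge1.$$
In a cube $Q\subset\mathcal X$ of side $l\ge2h$, place $M+1=\lfloor l/h\rfloor^d$ disjoint open cubes of side $h$, numbered $0,\dots,M$. Constants below do not depend on $t$ or $Q$.

Fix smooth functions $\varphi\not\equiv0$ and $\chi$, compactly supported in $(0,1)^d$, such that $0\le\varphi\le1$, $|\chi|\le1$, $\int\chi=0$, and $\chi=1$ on the support of $\varphi$. Let $\varphi_j,\chi_j$ be their translated and dilated copies on cube $j$. Put $\varphi_*=\varphi_0+M^{-1/2}\sum_{j\ge1}\varphi_j$ and
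$$K^{t,Q}(x,x')=\gamma h^{-d}\Big[\varphi_*(x)\varphi_*(x')+\sum_{j=1}^M\varphi_j(x)\varphi_j(x')\Big].$$
Its RKHS consists of the functions $f=\sum_{j\ge0}a_j\varphi_j$, with
$$t\gamma\|f\|^2=r\Big[a_0^2+\sum_{j\ge1}\big(a_j-a_0/\sqrt M\big)^2\Big].$$
Since $\gamma h^{-d}\le\gamma_0h^{2s}$, we have $|a_j|\le Ch^s\|f\|$. The supports are disjoint, so Assumption 3 holds.

Let $n_j=\sum_{i\le t}\varphi_j(x_i)^2$ and $b_j=\sum_{i\le t}\varphi_j(x_i)\nu_i$. The normal equations give $\hat a_j=(b_j+r\hat a_0/\sqrt M)/(n_j+r)$ for $j\ge1$, and then
$$\hat a_0\Big(n_0+r+\frac1M\sum_{j\ge1}\frac{rn_j}{n_j+r}\Big)=Y:=b_0+\frac1{\sqrt M}\sum_{j\ge1}\frac{rb_j}{n_j+r}.\tag{7}$$

*The rule.* A prime denotes the contribution of the steps $i\le t/2$, and a double prime that of the remaining steps. In the first half, use any densities equal to one on $Q$. In the second half, use
$$p=1-\delta\sum_{j\ge1}\operatorname{sign}(b_j')\chi_j,\qquad\delta=ch^\tau,$$
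with $c$ small enough that $\|p-1\|_{C^\tau}\le\epsilon_0$.

Identify all locations outside $Q$ with one symbol, since they do not enter (7). The first-half locations are then i.i.d., and given them the $b_j'$ are independent $\mathcal N(0,n_j')$ variables. Also $\mathbb En_j'=\frac r2\int\varphi^2$ and $\mathbb E(n_j')^2\le Cr^2$. The Paley–Zygmund and Markov inequalities give
$$\Pr[cr\le n_j'\le Cr]\ge c.\tag{8}$$

*Moments of $Y$.* Write $Y=Y_1+Y_2$, where $Y_1=M^{-1/2}\sum_{j\ge1}rb_j'/(n_j+r)$. Given all locations and $b_1',\dots,b_M'$, the variable $Y_1$ is fixed, and $Y_2$ is centered Gaussian with variance between $n_0$ and $n_0+M^{-1}\sum_{j\ge1}n_j''$. Therefore
$$\mathbb E|Y|\ge\max\{\mathbb EY_1,\ c\sqrt r\},\qquad\mathbb EY^2\le\mathbb EY_1^2+Cr.\tag{9}$$

Suppose that the second-half density equals $q\in[1/2,3/2]$ on the support of $\varphi_j$. Then $n_j''$ is a sum of $t/2$ independent terms. Each is $\varphi(Z)^2$ with probability $qh^d$ and zero otherwise, where $Z$ is uniform on $(0,1)^d$. Let $w(n,q)=\mathbb E[r/(r+n+n_j'')]$. Differentiating the product law gives
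$$-\partial_qw(n,q)=\frac r2\,\mathbb E\,\frac{r\varphi(Z)^2}{(r+n+\tilde n)(r+n+\tilde n+\varphi(Z)^2)},$$
where $\tilde n$ is a sum of $t/2-1$ such terms, independent of $Z$. Since $\mathbb E\tilde n\le r$ and $r\ge1$, Jensen's inequality yields
$$\frac{cr^2}{(3r+n)^2}\le-\partial_qw(n,q)\le\frac12.$$
With $w_j^\pm=\frac12[w(n_j',1-\delta)\pm w(n_j',1+\delta)]$, we have
$$\bar Y:=\mathbb E[Y_1\mid\text{first half}]=\frac1{\sqrt M}\sum_{j\ge1}\big(|b_j'|w_j^-+b_j'w_j^+\big).$$
Here $c\delta r^2/(3r+n_j')^2\le w_j^-\le\delta/2$ and $0\le w_j^+\le1$. The terms $b_j'w_j^+$ are centered and uncorrelated. Using (8), we obtain
$$\mathbb E\bar Y\ge c\delta\sqrt{Mr},\qquad\mathbb E\bar Y^2\le Cr(1+\delta^2M).$$

A second-half point falls in cube $j\ge1$ with probability $h^d$, and deleting it then changes $Y_1$ by at most $|b_j'|/(r\sqrt M)$. The Efron–Stein inequality, applied conditionally on the first half, gives
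$$\mathbb E(Y_1-\bar Y)^2\le\frac1{Mr}\sum_{j\ge1}\mathbb E(b_j')^2\le1.$$
Together with (9), these estimates show that
$$\mathbb E|Y|\ge c\sqrt r\,(1+\delta\sqrt M),\qquad\mathbb EY^2\le Cr(1+\delta\sqrt M)^2.$$

*Conclusion.* The factor multiplying $\hat a_0$ in (7) is at most $n_0+2r$, whose mean is at most $4r$. By the Paley–Zygmund and Markov inequalities, with probability at least $c$,
$$\sup_Q|\hat\mu_t|\ge c\,r^{-1/2}\big(1+l^{d/2}h^{\tau-d/2}\big).\tag{10}$$
If $\alpha<1+2s/d$, the right side is at least $c\,l^{d/2}t^{-\frac12(1-\alpha/\alpha^*)}$. Otherwise $r=1$, and it is at least $c$. Fixing $Q$ and sampling uniformly in the first half proves (a).

For (b), take disjoint cubes $Q_k$ with sides $l_k$. Choose even times $t_k\ge2t_{k-1}$ so large that $l_k\ge2h_k$ and $l_k^{d/2}t_k^{(\alpha/\alpha^*-1)/2}\ge1$. Set $K=\sum_kK^{t_k,Q_k}$. The terms have disjoint supports and tend to zero uniformly, so $K$ is continuous. Its RKHS is the orthogonal sum of the individual spaces. Hence Assumption 3 still holds, and the regression separates over the cubes.

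Use the density constructed for $(t_k,Q_k)$ when $t_k/2<i\le t_k$, and the uniform density at all other steps. The density equals one on $Q_k$ up to time $t_k/2$. So (10) applies at every $t_k$, with a right side bounded away from zero. ∎

### D. Kernels that are only continuous

As $s$ and $\tau$ tend to zero, $\alpha^*$ tends to the value $1/2$ of [1]. For completeness, we record that the range $\alpha<1/2$ needs neither Hölder smoothness nor covariance decay. This part is a routine martingale argument.

**Proposition 9.** *Let $K$ be continuous and $\gamma=\gamma_0t^{-\alpha}$ with $0<\alpha<1/2$. Suppose either that the densities in $\mathcal P$ are bounded below by some $\epsilon>0$, or that the source condition of [1] holds: for some $r\in(1/2,1]$ and all $p$ in the convex hull of $\mathcal P$, $\mu=L_p^{r-1/2}g_p$ with $\sup_p\|g_p\|<\infty$. Then $\|\hat\mu_t-\mu\|\to0$ almost surely.*

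*Proof.* Let $\bar p=t^{-1}\sum_{i\le t}p_i$. Both $S$ and $A-\rho I-tL_{\bar p}$ are martingales whose increments have bounded second moments, the latter in Hilbert–Schmidt norm. Since $\sum_ii^{2\alpha-2}<\infty$, martingale convergence and Kronecker's lemma show that both are $o(\rho)$ almost surely. By (2) and the resolvent identity,
$$\|\hat\mu_t-\mu\|\le\|\gamma(L_{\bar p}+\gamma)^{-1}\mu\|+o(1).$$
Under the source condition, the first term is $O(\gamma^{r-1/2})$. Under the lower bound, its square is at most $\gamma\langle\mu,(\epsilon L+\gamma)^{-1}\mu\rangle$, which tends to zero because $L$ is injective. ∎

## VI. Conclusions

The range $\alpha<1/2$ extends to $\alpha<\alpha^*$, with almost sure convergence and a noise term of optimal polynomial order. In the plane, Lipschitz sampling densities bounded below make the ordinary posterior mean uniformly consistent for every Hölder kernel, however the agents react to the data.

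The lower bound uses specially constructed kernels, so a particular kernel may allow a wider range when $\tau<d/2$. In that regime we have also not decided whether a single fixed kernel can fail at $\alpha=\alpha^*$. The power of the logarithm has not been optimized, and unbounded densities remain outside Proposition 7.

## Appendix: proof of the finite-sample bound

We bound $\langle v,A^{-1}S\rangle$ first with fictitious Poisson points added to $A$, and then extrapolate to zero added intensity. These points occur only in the analysis.

### A. Removing added points

**Proposition 10.** *Let $B$ be a bounded, positive, boundedly invertible operator on $\mathcal H$, and let $w\ge0$ be bounded with $L_w\preceq B$. For $f,g\in\mathcal H$ and real $z$, put*
$$F(z)=\mathbb E\langle f,(B+N[z^2w])^{-1}g\rangle.$$
*For every integer $k\ge1$,*
$$\Big|F(0)-\sum_{j=1}^kc_jF\Big(\frac j{4k}\Big)\Big|\le2\cdot4^{-k}\,\|B^{-1/2}f\|\,\|B^{-1/2}g\|,\tag{11}$$
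*where $c_j=2(-1)^{j+1}\binom{2k}{k+j}\big/\binom{2k}{k}$. In particular, $|c_j|\le2$.*

*Proof.* We may assume that $\Lambda=\int w>0$ and that $f'=B^{-1/2}f$ and $g'=B^{-1/2}g$ are unit vectors. Put $\pi(dx)=w(x)dx/\Lambda$ and $P(x)=B^{-1/2}(K_x\otimes K_x)B^{-1/2}$. Then
$$P(x)\succeq0,\qquad\int P\,d\pi\preceq I/\Lambda.\tag{12}$$

Adjoin a point $*$ to $\mathcal X$, with $P(*)=0$. Let $a_1,\dots,a_n$ be independent, each equal to $*$ with probability $\cos^2\vartheta$ and drawn from $\pi$ otherwise, where $\vartheta=z\sqrt{\Lambda/n}$. Define
$$F_n(z)=\mathbb E\Big\langle f',\Big(I+\sum_{l=1}^nP(a_l)\Big)^{-1}g'\Big\rangle.$$
The number of points in $\mathcal X$ converges in total variation to a Poisson variable of mean $z^2\Lambda$. The integrand is bounded by one, so $F_n(z)\to F(z)$. It suffices to prove (11) for $F_n$ with $n$ large.

Equip $\mathcal Y=\mathcal X\cup\{*\}$ with the measure $\pi$ plus a unit mass at $*$. The functions $e_0=\mathbf 1_{\{*\}}$ and $e_1=\mathbf 1_{\mathcal X}$ are orthonormal in $L^2(\mathcal Y)$. Define a skew-adjoint operator $J$ by $Je_0=e_1$, $Je_1=-e_0$, and $J=0$ on their orthogonal complement. Then $e^{\vartheta J}e_0=e_0\cos\vartheta+e_1\sin\vartheta$, whose square is the density of each $a_l$.

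On the complexification of $L^2(\mathcal Y^n;\mathcal H)$, let $J_l$ act as $J$ in the $l$-th variable, and let $P_l$ be multiplication by $P(a_l)$. Since $J_l$ commutes with $P_{l'}$ for $l\ne l'$,
$$T(\vartheta):=e^{-\vartheta\sum_lJ_l}\Big(\sum_lP_l\Big)e^{\vartheta\sum_lJ_l}=\sum_le^{-\vartheta J_l}P_l\,e^{\vartheta J_l}.$$
This is an entire family of bounded operators. For real $z$ the exponentials are unitary, and
$$F_n(z)=\big\langle f'\otimes e_0^{\otimes n},\ (I+T(\vartheta))^{-1}\,g'\otimes e_0^{\otimes n}\big\rangle.\tag{13}$$

For complex $\vartheta$ with imaginary part $y$, the operator $T(\vartheta)$ is unitarily equivalent to $T(\mathrm iy)$. We have $e^{\pm\mathrm iyJ_l}=C_l\pm E_l$, where $C_l=\cosh(\mathrm iyJ_l)$ and $E_l=(\sinh y)\,\mathrm iJ_l$ are self-adjoint. The Hermitian part of $(C_l-E_l)P_l(C_l+E_l)$ is
$$C_lP_lC_l-E_lP_lE_l\succeq-\frac{\sinh^2y}{\Lambda}\,I.$$
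The inequality follows from (12), because functions in the range of $E_l$ are constant as $a_l$ ranges over $\mathcal X$.

If $|\operatorname{Im}z|\le1/2$ and $n$ is large, then $n\sinh^2y/\Lambda\le1/2$. The Hermitian part of $I+T(\vartheta)$ is then at least $I/2$, so its inverse exists and has norm at most two. Thus (13) extends $F_n$ holomorphically to this strip, with $|F_n|\le2$. Cauchy's estimate gives $|F_n^{(2k)}|\le2\,(2k)!\,2^{2k}$ on the real line.

A central difference of order $2k$ and step $a$ is $a^{2k}$ times an average of the derivative of that order. Hence
$$\Big|\sum_{j=-k}^k(-1)^j\binom{2k}{k+j}F_n\Big(\frac j{4k}\Big)\Big|\le\frac{2\,(2k)!}{(2k)^{2k}}.$$
Divide by $\binom{2k}k$. Since $F_n$ is even and $(k!)^2\le k^{2k}$, this gives (11). ∎

### B. Proof of Proposition 6

Assume $v\ne0$, and put
$$m=\epsilon t/16,\qquad b=m^{-1/2}\|(L+\gamma)^{-1/2}v\|.$$

**Step 1: a Poisson representation of the data.** The statement concerns only the law of the data, so we may construct them as follows. Take, independently, the element $\omega$, a standard Poisson process $\eta$, and uniform variables $U_1,U_2,\dots$ on $[0,1]$. Start from $\eta_0=\eta$. At step $i$, compute $p_i$ from the past and apply Proposition 1 to $\eta_{i-1}$ and $p_i$. This produces $x_i$, $\xi_i$ and a shifted process $\eta_i$. Generate $\nu_i$ by evaluating its conditional quantile function at $U_i$.

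Let $\mathcal F$ be generated by $\omega$ and $(x_i,\xi_i,U_i)_{i\le t}$, and put
$$G=\sum_{i\le t}\xi_ip_i,\qquad\Xi=\sum_{i\le t}\xi_i.$$
By induction, the data have the required law, the $\xi_i$ are independent standard exponentials, and the following properties hold.

1. The points of $\eta$ on or below the graph of $G$ have abscissas exactly $x_1,\dots,x_t$.
2. The process $\eta_t$ is standard and independent of $\mathcal F$. So, given $\mathcal F$, the points of $\eta$ above that graph form a Poisson process with Lebesgue intensity.
3. Given $(\eta,\omega,U_1,\dots,U_{i-1})$, the location $x_i$ is determined and $\nu_i$ still satisfies (1).

By property 3, every $\mathcal H$-valued measurable function $f$ of $\eta$ alone satisfies
$$\mathbb E\exp\Big(\lambda\langle f,S\rangle-\frac{\lambda^2\sigma^2}2\sum_{i\le t}f(x_i)^2\Big)\le1\qquad\text{for all }\lambda\in\mathbb R.\tag{14}$$

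**Step 2: a good event.** We show that, with probability at least $1-5e^{-u}$,
$$\Xi\le2t,\qquad A\succeq m(L+\gamma),\qquad\|A^{-1/2}S\|\le16\sigma\sqrt{Du/\epsilon}.\tag{15}$$
This event belongs to $\mathcal F$, and on it $\|A^{-1/2}v\|\le b$.

Let $n=\lceil\epsilon t/8\rceil$. A sum of $j$ independent standard exponentials lies in $[j/2,2j]$ except with probability $2e^{-j/6}$. Take the constant in $t\ge CDu$ large. Then, except with probability $2e^{-u}$, we have $\Xi\in[t/2,2t]$, and the $n$ lowest points of $\eta$ have height at most $2n\le\epsilon t/2$. Since $G\ge\epsilon\Xi$, their abscissas $a_1,\dots,a_n$ are then among the $x_i$.

Unconditionally, the $a_j$ are independent and uniform. The centered operators
$$X_j=\tilde K_{a_j}\otimes\tilde K_{a_j}-L(L+\gamma)^{-1}$$
satisfy $\|X_j\|\le D$, $\mathbb EX_j^2\preceq DI$ and $\operatorname{tr}\mathbb EX_j^2\le D^2$. Append to each an independent symmetric scalar block $\pm\sqrt D$. In Proposition 2 we then have $\|\Sigma\|=nD$ and $\operatorname{tr}\Sigma/\|\Sigma\|\le2D$. It follows that
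$$\Pr\Big[\Big\|\sum_jX_j\Big\|>\frac n2\Big]\le28De^{-n/(10D)}\le e^{-u}.$$
Outside these exceptional events,
$$A\succeq nL-\tfrac n2(L+\gamma)+t\gamma\succeq m(L+\gamma).$$

For the last part of (15), let $\Pi$ be a finite-rank orthogonal projection, and let $Z$ be an independent standard Gaussian vector in its range. Put $\lambda^2=1/(8\sigma^2tD)$ and $Z_i=\langle Z,\tilde K_{x_i}\rangle$. By the Cauchy–Schwarz inequality and (1),
$$\mathbb Ee^{\lambda^2\|\Pi(L+\gamma)^{-1/2}S\|^2/2}=\mathbb Ee^{\lambda\sum_iZ_i\nu_i}\le\Big(\mathbb Ee^{2\lambda^2\sigma^2\sum_iZ_i^2}\Big)^{1/2}\le\Big(\frac1t\sum_i\mathbb Ee^{Z_i^2/(4D)}\Big)^{1/2}\le2^{1/4}.$$
The last two steps use convexity and the fact that, given the data, $Z_i$ is centered Gaussian with variance at most $D$. Let $\Pi$ increase to $I$. Markov's inequality gives $\|(L+\gamma)^{-1/2}S\|\le4\sigma\sqrt{tDu}$ except with probability $2e^{-u}$. This proves (15).

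**Step 3: masking the adaptive choices.** Let $\Psi$ be as in the definition of regularity, and let $\mathcal N$ be the standard Gaussian law on $\mathbb R^q$. The set $\mathcal B=\{\zeta:\|\Psi_\zeta\|_\infty\le2\}$ is symmetric, and $\mathcal N(\mathcal B)\ge1/2$. For $z>0$ and $\zeta\in\mathbb R^q$, define the deterministic functions
$$w_\zeta=\frac m4(2+\Psi_\zeta),\qquad W_{z,\zeta}=2t\delta+z^2w_\zeta.$$
For $\zeta\in\mathcal B$ we have $0\le w_\zeta\le m$. Set
$$A_{z,\zeta}=\rho I+\sum_{(a,y)\in\eta,\ y\le W_{z,\zeta}(a)}K_a\otimes K_a,\qquad f_{z,\zeta}=A_{z,\zeta}^{-1}v.$$
The function $f_{z,\zeta}$ depends on $\eta$ alone. Let $\Phi_{z,\lambda}(\zeta)$ be the exponent in (14) with $f=f_{z,\zeta}$. Let $\mathbb E^*$ denote integration over $\eta_t$ with the $\mathcal F$-data fixed. By (14) and property 2,
$$M_{z,\lambda}=\mathbb E^*\int e^{\Phi_{z,\lambda}(\zeta)}\,\mathcal N(d\zeta)$$
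has mean at most one.

Take $k=\lceil\log t\rceil$ and, for $1\le j\le k$, the deterministic numbers
$$z_j=\frac j{4k},\qquad\kappa_j=u+\log(4k)+\frac12\Big(\frac{128R}{\epsilon z_j^2}\Big)^2,\qquad\lambda_j=\frac{\sqrt{2\kappa_j}}{\sigma b}.$$
By Markov's inequality, with probability at least $1-e^{-u}$,
$$M_{z_j,\pm\lambda_j}\le2ke^u\qquad\text{for all }j\text{ and both signs}.\tag{16}$$
From now on, fix a realization of the $\mathcal F$-data for which (15) and (16) hold.

By regularity and $\Xi\le2t$, there is a $\theta$ with $|\theta|\le2tR$ and $\|G-\Psi_\theta\|_\infty\le2t\delta$. Put
$$\Delta=\Psi_\theta+2t\delta-G,\qquad g=\frac{4\theta}{mz^2}.$$
Then $0\le\Delta\le4t\delta$, $|g|\le128R/(\epsilon z^2)$, and
$$W_{z,\zeta+g}=G+\Delta+z^2w_\zeta.$$
For $\zeta\in\mathcal B$ this function is at least $G$. By properties 1 and 2, under $\mathbb E^*$ the operator $A_{z,\zeta+g}$ has the law of $A+N[\Delta]+N[z^2w_\zeta]$, with independent Poisson processes in the last two terms. In particular $A_{z,\zeta+g}\succeq A$, so
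$$\sum_{i\le t}f_{z,\zeta+g}(x_i)^2\le\langle v,A_{z,\zeta+g}^{-1}v\rangle\le\langle v,A^{-1}v\rangle\le b^2.$$

For $z\ge0$, define
$$F(z)=\mathbb E\big\langle v,\big(A+N[\Delta]+N[z^2w_\zeta]\big)^{-1}S\big\rangle,$$
where the expectation is over $\zeta\sim\mathcal N(\cdot\mid\mathcal B)$ and the added points only. Translating the Gaussian integral gives
$$M_{z,\lambda}=\mathbb E^*\int\exp\Big(\Phi_{z,\lambda}(\zeta+g)-g\cdot\zeta-\frac{|g|^2}2\Big)\,\mathcal N(d\zeta).$$
Restrict the integral to $\mathcal B$ and apply Jensen's inequality. The term $g\cdot\zeta$ averages to zero by symmetry, so
$$\log(2M_{z,\lambda})\ge\lambda F(z)-\frac{\lambda^2\sigma^2b^2}2-\frac{|g|^2}2.$$
Taking $z=z_j$ and $\lambda=\pm\lambda_j$, we obtain from (16)
$$|F(z_j)|\le\sigma b\sqrt{2\kappa_j}\le C\sigma b\Big(\sqrt u+\frac{Rk^2}{j^2}\Big).\tag{17}$$

**Step 4: returning to the estimator.** Condition on $\zeta\in\mathcal B$ and on $N[\Delta]$. Proposition 10 applies with $B=A+N[\Delta]$ and $w=w_\zeta$, because $L_{w_\zeta}\preceq mL\preceq A\preceq B$. The coefficients in (11) are universal and $B^{-1}\preceq A^{-1}$, so we may average the resulting inequality. Together with (15) and (17), this gives
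$$|F(0)|\le2\sum_{j=1}^k|F(z_j)|+2\cdot4^{-k}b\,\|A^{-1/2}S\|\le C\sigma b\big(\sqrt u\log t+R\log^2t\big).\tag{18}$$
Here we used $4^{-k}\le1/t$ and $Du\le t$.

To remove $N[\Delta]$, put $X=A^{-1/2}N[\Delta]A^{-1/2}$. Since $0\preceq I-(I+X)^{-1}\preceq X$,
$$0\preceq I-\mathbb E(I+X)^{-1}\preceq A^{-1/2}L_\Delta A^{-1/2}\preceq\frac{4t\delta}m\,I=\frac{64\delta}\epsilon\,I.$$
Consequently,
$$|\langle v,A^{-1}S\rangle-F(0)|\le\frac{64\delta}\epsilon\,b\,\|A^{-1/2}S\|\le C\sigma b\,\delta\sqrt{Du}.\tag{19}$$

Finally, $A\succeq\rho I$ gives $|\rho\langle v,A^{-1}\mu\rangle|\le b\sqrt{t\gamma}\,\|\mu\|$. Inserting this bound, (18) and (19) into (2) proves (3). The events (15) and (16) hold together with probability at least $1-6e^{-u}$. ∎
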